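# Exact Cycle-Consistent Translation between Two Random Samples at Polylogarithmic Lipschitz Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakrabarty and Das bound the empirical translation error of cycle-consistent networks through the Lipschitz regularity of their translators. We ask how regular the translators can be when the whole empirical objective, including the pointwise cyclic loss, is zero. Take two independent samples of size $n$ from bi-Lipschitz images of the uniform law on $[0,1]^d$, with $d\ge2$. We prove that, with high probability, there is a bijection between them which is $(\log n)^{250}$-Lipschitz in both directions. ReLU translators with this Lipschitz constant therefore attain zero loss. Conversely, with high probability every $L$-Lipschitz translator has empirical Wasserstein error at least $e^{-CL^d}n^{-1/d}$, for $1\le L\le c(\log n)^{1/d}$. The least constant permitting zero loss is thus $(\log n)^{\Theta(1)}$. It is at least a power of $n$ on the line and between unequal dimensions.

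## 1 Introduction

CycleGAN [2] trains two translators on unpaired samples. Each should carry one sample onto the other, and the two should undo one another. Chakrabarty and Das [1] bound the expected empirical Wasserstein translation error by a term of order $n^{-1/k}$ plus an approximation error. Here $k$ is the source dimension, and the implied constant depends on a Lipschitz constant. Their reconstruction guarantees concern a version of the cyclic loss that compares distributions, which does not require a point to return to itself.

We study how far such bounds can be improved by translators fitted to both samples. The extreme improvement is zero loss, and this requires a bijection between the samples that is Lipschitz in both directions. The obstacle is clustering. A typical spacing is $n^{-1/d}$, but the closest pair is at distance about $n^{-2/d}$. The bound on the displacement of an optimal matching therefore certifies only a constant $n^{1/d+o(1)}$.

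To do better, a single deformation of the space must carry every rare cluster of either sample to a similar cluster of the other. It must do the same for clusters of clusters. The clusters used as partners in one direction also need partners in the other, so the two directions cannot be solved separately.

For equal sample sizes and laws that are bi-Lipschitz images of uniform laws on cubes, we prove the following.

- In equal dimensions $d\ge2$, a bijection with polylogarithmic Lipschitz constants in both directions exists with high probability. This is the main result [Theorem (2)].
- ReLU translators realize it. They have zero empirical loss, and population loss $n^{-1/d}$ up to a power of $\log n$ [Corollary (1)].
- In equal dimensions, no fixed Lipschitz bound gives empirical translation error $o(n^{-1/d})$. Zero error needs a constant of order at least $(\log n)^{1/d}$ [Theorem (1)].
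- For all other pairs of dimensions, zero loss needs a polynomially large constant [Proposition (1)].

## 2 Related work

After [1], Sun, Shen and Feng [3] bounded the excess risk of norm-constrained CycleGANs. Bubeck and Sellke [4] studied the Lipschitz cost of interpolating labelled data. In our problem the pairing is free.

The closest geometric work is that of Benjamini, Braverman, Tzalik and Zakharov [5], who bound the least distortion of a bijection between two random samples on a line. We claim no novelty for the one-dimensional case of Proposition (1). Basu and Sly [6] proved that independent Poisson processes on the line are roughly isometric. Such maps need not be bijective, and their additive error hides close pairs. Dymond, Kaluža and Kopecká [7] and Dymond [8] studied Lipschitz bijections from lattice subsets onto a grid. Johnston and Scott [9] found bi-Lipschitz bijections between random halves of the Boolean cube. In [7, 8, 9], points have a fixed minimal separation. We know of no earlier subpolynomial two-sided bound for continuous samples in dimension $d\ge2$.

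Several ideas in the proofs are borrowed. Removing isolated islands scale by scale goes back to Gács; see [10]. Alternating between two random structures, using extensions that create no new obstruction, follows Shelah and Spencer [11]. Our condition on the marginals of a random embedding is a form of spreadness [12]. The lower bound reduces to the Derrida–Retaux recursion [13], and we adapt a squaring step of Hu and Shi [14, Lemma 4.1].

## 3 Preliminaries

### 3.1 Notations

Distances, closed balls $B(x,\rho)$, Lipschitz constants and the 1-Wasserstein distance $W_1$ refer to the maximum norm $|\cdot|$. Other norms change only constants. We write $x\vee y=\max\{x,y\}$. The letters $c,C$ denote positive constants depending only on the two laws, and $a\precsim b$ means $a\le Cb$. *With high probability* means with probability tending to one as $n\to\infty$.

### 3.2 Problem setup

Let $X=\{X_1,\dots,X_n\}$ and $Y=\{Y_1,\dots,Y_n\}$ be independent i.i.d. samples from $\mu$ on $\mathbb R^d$ and $\nu$ on $\mathbb R^k$. Their empirical laws are $\hat\mu$ and $\hat\nu$. For $F:\mathbb R^d\to\mathbb R^k$ and $G:\mathbb R^k\to\mathbb R^d$, the sample version of objective (2) of [1], with Lipschitz critics and fixed $\lambda_1,\lambda_2>0$, is

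$$\hat{\mathcal L}(F,G)=\mathbb E_{\hat\mu}\|x-G(F(x))\|_1+\mathbb E_{\hat\nu}\|y-F(G(y))\|_1+\lambda_1W_1(\hat\mu,G_\#\hat\nu)+\lambda_2W_1(\hat\nu,F_\#\hat\mu).$$

Write $\mathcal L$ for the same expression with $\mu,\nu$. For atomless laws, almost surely $\hat{\mathcal L}=0$ exactly when $G$ restricts to a bijection $\pi:Y\to X$ and $F$ restricts to $\pi^{-1}$. Zero loss thus requires equal sample sizes.

**Definition 1** (Interpolation constant). *Let $L_n=\min_\pi\big(\mathrm{Lip}(\pi)\vee\mathrm{Lip}(\pi^{-1})\big)$, the minimum being over bijections $\pi:Y\to X$.*

## 4 Theoretical analysis

### 4.1 Data distributions

The following is assumed throughout.

**Assumption 1.** *The laws $\mu$ and $\nu$ are images of the uniform laws on $[0,1]^d$ and $[0,1]^k$ under bi-Lipschitz maps.*

By the Knothe–Rosenblatt construction, this covers Lipschitz densities on a cube that are bounded away from zero. These maps change $L_n$ by a bounded factor, so we may work with uniform samples.

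We use one matching estimate, a consequence of [15, Theorem 1.1]. For $d\ge2$, with high probability the empirical law of $n$ uniform points of $[0,1]^d$ has a coupling with the uniform law whose displacement is at most

$$Cn^{-1/d}\log n. \tag{1}$$

### 4.2 Translation guarantees

We first limit what a translator can gain by adapting to the samples. The proofs for this subsection are in the Appendix.

**Theorem 1.** *Let $k=d\ge1$. There is $C$ such that the following holds for all $n$ and $L\ge1$, with $\varepsilon=\exp(-CL^d)$. With probability at least $1-3e^{-\varepsilon n}$, every $L$-Lipschitz $G$ satisfies*

$$W_1(\hat\mu,G_\#\hat\nu)\ge\varepsilon\,n^{-1/d}.$$

*In particular, $L_n\ge c(\log n)^{1/d}$ with high probability.*

**Remark 1.** For $d\ge3$, a fixed Lipschitz transport map has expected error $O(n^{-1/d})$. In equal dimensions $d\ge3$, the order of the sampling term in Theorem 1 of [1] is therefore optimal over any sufficiently large fixed Lipschitz class, whatever the network size.

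**Proposition 1.** *With high probability, $L_n\ge c\,n^{2|1/k-1/d|}/\log n$ if $k\ne d$, and $L_n\ge c\,n^{1/3}/\log n$ if $k=d=1$.*

### 4.3 Cycle consistency analysis

In all remaining cases, a power of the logarithm suffices.

**Theorem 2.** *Let $k=d\ge2$. With high probability, $L_n\le(\log n)^{250}$.*

*Proof of Theorem 2.* Take uniform samples and dilate them to $\Omega=[0,N]^d$, where $N=n^{1/d}$. Assume $n$ is large, and put

$$H=\lceil\log_2n\rceil,\qquad \Lambda=H^{10},\qquad \ell_j=\Lambda^j,\qquad r=\Lambda^{-24},\qquad \delta_*=n^{-2/d}.$$

Let $j_*$ be the largest integer with $\ell_{j_*+1}\le N$. Then $j_*+2\le H$.

We sort the clusters of each sample by the distance within which a partner can be found. We then match them from the rarest down, alternating between the samples. A partner's smallest distances are allowed to grow by a factor of about $1/r$, which makes partners far more common than the clusters that need them. The three lemmas below are proved in the Appendix.

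For $y\in\Omega$ and $\delta>0$, set

$$t_m(y)=1\vee\min(y_m,N-y_m),\qquad V(y,\delta)=\min(1,\delta/r)^d\prod_{m=1}^d\min\big(\delta\vee1,\;t_m(y)\big).$$

Informally, $V(y,\delta)$ is the volume over which $y$ can be moved while points at distance $\delta$ stay fixed.

**Definition 2** (Witness). *For a tuple $w=(y_1,\dots,y_s)$ of distinct points, let $\delta_i$ be the distance from $y_i$ to $\{y_1,\dots,y_{i-1}\}$, and put*

$$Q_\ell(w)=V(y_1,\ell)\prod_{i=2}^sV(y_i,\delta_i).$$

*A point of a finite set $Z\subset\Omega$ is crowded if another point of $Z$ lies within distance $r$. A $j$-witness is a tuple of $s\ge1$ distinct crowded points with $Q_{\ell_j}(w)\le\Lambda^{d(7s-4)}$.*

Each configuration $Z$ is assigned a parity, and its *stages* are the positive integers of that parity. The sample $Y$ is odd and $X$ is even.

**Definition 3** (Island). *At the first stage $j\in\{1,2\}$, let $Z_j$ be the set of crowded points. At any stage $j$, a $j$-island is a nonempty $I\subset Z_j$ with*

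$$\operatorname{diam}I\le\ell_j,\qquad \operatorname{dist}(I,Z_j\setminus I)>\ell_{j+1},$$

*which contains no $(j+2)$-witness of length less than $H$. Removing all $j$-islands from $Z_j$ gives $Z_{j+2}$.*

**Lemma 1.** *With high probability, both samples have these properties.*

1. *Distinct points are at least $\delta_*$ apart.*
2. *Every crowded point lies in a $j$-island with $j\le j_*$.*
3. *Every $j$-island has fewer than $H$ points and is farther than $\ell_{j+1}$ from the corners of $\Omega$.*
4. *Every $s$-tuple $w$ of distinct points of a $j$-island has $Q_{\ell_j}(w)\ge\Lambda^{ds}$.*

A *deformation* is a volume-preserving diffeomorphism of $\Omega$ that maps each face onto itself. It is *mild* if it and its inverse are $(1+H^{-3/2})$-Lipschitz. The next lemma requires $d\ge2$.

**Lemma 2.** *Let $0<a\le N/10$, and let $z\in\Omega$ be at least $3a$ from both faces orthogonal to $e_m$. For $|u|\le a$ there is a deformation $\tau_{z,a,m,u}$, smooth in $u$, that is the identity outside $B(z,3a)$ and equals $x\mapsto x+ue_m$ on $B(z,a)\cap\Omega$. It moves points by at most $C|u|$, and $\|D\tau^{\pm1}-\mathrm{Id}\|\le C|u|/a$.*

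**Definition 4** (Clean copy). *A set $A\subset\Omega$ is $j$-admissible if $1\le|A|<H$, its diameter is at most $3\ell_j$, its points are at least $\delta_*/3$ apart, and every $s$-tuple $w$ of distinct points of $A$ has $Q_{\ell_j}(w)\ge H^{9ds}$.*

*A clean copy of such a set in $Z$ is an injection $\gamma:A\to Z$ with three properties.*

- *(C1) Both $\gamma$ and $\gamma^{-1}$ are $H^{243}$-Lipschitz, and $|\gamma(y)-y|\le2\ell_j$ on $A$.*
- *(C2) Some mild deformation $\Psi$, equal to the identity outside the $3\ell_j$-neighbourhood of $A$, satisfies $|\gamma(y)-\Psi(y)|\le2H$ on $A$.*
- *(C3) For every stage $i<j$ of $Z$, $\operatorname{dist}(\gamma(A),Z_i\setminus\gamma(A))>\ell_{i+1}$.*

Property (C3) ensures that using a copy leaves room to move the islands still waiting for partners. Let $\mathbb G=\Omega\cap(\delta_*/20)\mathbb Z^d$.

**Lemma 3.** *With high probability, the following holds for both samples $Z$, all $1\le j\le j_*$, all $A\subset\mathbb G$ and all $m$. If the translates $A+12q\ell_je_m$, for integers $0\le q<H^3$, are all $j$-admissible, then one of them has a clean copy in $Z$.*

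Fix samples satisfying (1) and Lemmas (1) and (3). The rest of the proof is deterministic.

**Matching the crowded points.** We process $j=j_*,j_*-1,\dots,1$. We maintain a deformation $\Phi$ and a bijection $\pi$ from a subset of $Y$ to a subset of $X$. Points of these subsets are called *pinned*. Before stage $j$, the following hold.

- (a) The maps $\Phi^{\pm1}$ are $(1+H^{-3/2})^{2(j_*-j)}$-Lipschitz, hence $2$-Lipschitz.
- (b) For pinned $y$, both $|\pi(y)-\Phi(y)|$ and $|y-\Phi^{-1}(\pi(y))|$ are at most $6H$.
- (c) In each sample, all islands of stages above $j$ are pinned. An unpinned point of an $i$-island is farther than $\ell_{i+1}$ from all pinned points of its sample.
- (d) The pinned pairs form blocks of size less than $H$. On each block, $\pi^{\pm1}$ are $3H^{243}$-Lipschitz. Distinct blocks are more than $\Lambda$ apart in both samples.

Initially $\Phi$ is the identity and nothing is pinned. The conditions are symmetric under exchanging the samples and inverting $\Phi$ and $\pi$. We may therefore suppose that $j$ is a stage of $Y$. By (c), each $j$-island is wholly pinned or wholly unpinned.

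Let $I$ be an unpinned $j$-island. Choose $y_0\in I$ and put $z=\Phi(y_0)$. By Lemma (1), there is $m$ such that $y_0$ is farther than $\ell_{j+1}$ from both faces orthogonal to $e_m$. By (a), $z$ is farther than $\ell_{j+1}/2$ from them.

For $y\in I$, round $\Phi(y)$ down to $\bar y\in\mathbb G$, and let $A=\{\bar y:y\in I\}$. If $0\le h\le12H^3\ell_j$, the map $y\mapsto\bar y+he_m$ sends $I$ into $\Omega$. It changes distances by a factor at most $3$, and each $t_{m'}$ by a factor at most $6$. It thus changes $Q_{\ell_j}$ on $s$-tuples by a factor at most $C^s$. Since $C^{-s}\Lambda^{ds}\ge H^{9ds}$, all these translates of $A$ are $j$-admissible.

Lemma (3) gives such an $h$ and a clean copy $\gamma$ of $A+he_m$ in $X$, with its deformation $\Psi$. Define

$$\pi(y)=\gamma(\bar y+he_m)\quad(y\in I),\qquad \Theta_I=\Psi\circ\tau_{z,\,\ell_{j+1}/30,\,m,\,h}.$$

Both factors of $\Theta_I$ are mild, because $h/\ell_{j+1}\le12H^{-7}$. The copy lies in $B_I=B(z,\ell_{j+1}/10)$, and $\Theta_I$ is the identity outside $B_I$.

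Centres $z$ belonging to different islands are more than $\ell_{j+1}/2$ apart, so the balls $B_I$ are disjoint. For previously pinned $y'$, conditions (a)–(c) give

$$|\Phi(y')-z|>\ell_{j+1}/2,\qquad|\pi(y')-z|>\ell_{j+1}/2-6H. \tag{2}$$

Hence the copies are disjoint and use only unpinned points. Let $\Theta$ be the composition of all the $\Theta_I$. Replace $\Phi$ by $\Theta\circ\Phi$, and make each island with its copy a new block. We check the four conditions.

(a) The supports are disjoint and $\Omega$ is convex, so $\Theta^{\pm1}$ are $(1+H^{-3/2})^2$-Lipschitz.

(b) By (2), $\Theta$ fixes $\Phi(y')$ and $\pi(y')$, so old pairs are unaffected. For $y\in I$, the new image is $\Psi(\Phi(y)+he_m)$, which is within $3H$ of $\pi(y)$ by (C2). The second inequality follows from (a).

(c) All $j$-islands are now pinned. An $i$-island of $Y$ with $i<j$ is farther than $\ell_{i+1}$ from $I$, because $I$ lies in $Y_i$ outside that island. An unpinned point of an $i$-island of $X$ has $i<j$ by parity, and (C3) gives the required distance.

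(d) Use (C1), the isolation of the islands, the old condition (c), the separation of the centres, and (2).

After stage $1$, every crowded point of both samples is pinned.

**Matching the remaining points.** The map $\Phi$ is $2$-Lipschitz and preserves volume. By (1), the uniform laws on $\Phi(Y)$ and $X$ have a coupling with displacement at most $CH$. Birkhoff's theorem on doubly stochastic matrices then gives a bijection $\sigma:Y\to X$ with $|\sigma(y)-\Phi(y)|\le CH$.

For unpinned $y$, put $y^0=y$. While $\sigma(y^i)$ is pinned, put $y^{i+1}=\pi^{-1}(\sigma(y^i))$. This rule is injective and produces only pinned points. The sequences therefore do not repeat, and different starting points give disjoint sequences. If the sequence ends at $y^p$, set $\pi(y)=\sigma(y^p)$. This extends $\pi$ to a bijection $Y\to X$.

Consecutive terms are at distance at most $CH<\Lambda$. So $y^1,\dots,y^p$ lie in one block, and $p<H$. It follows that

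$$|\pi(y)-\Phi(y)|\le CH^2\qquad\text{for all }y\in Y. \tag{3}$$

If $|y-y'|>r$, then (3) gives $|\pi(y)-\pi(y')|\le(2+CH^2/r)|y-y'|$, and $H^2/r=H^{242}$. If $0<|y-y'|\le r$, both points are crowded. They are therefore pinned and lie in the same block, so (d) applies. The same two cases in $X$ bound $\mathrm{Lip}(\pi^{-1})$. Thus $L_n\le CH^{243}$, which is less than $(\log n)^{250}$ for large $n$. $\square$

**Corollary 1** (Exact cycle consistency). *Let $k=d\ge2$. With high probability there are $(\log n)^{250}$-Lipschitz ReLU networks $F,G$, of width $O(n)$ and depth $O(\log n)$, such that*

$$\hat{\mathcal L}(F,G)=0,\qquad\mathcal L(F,G)\precsim n^{-1/d}(\log n)^{501}.$$

**Remark 2.** These networks also make the empirical total variation cyclic loss in Proposition 2 of [1] vanish, since their compositions fix every sample point.

## 5 Conclusion and Future Work

Under Assumption (1), in equal dimensions $d\ge2$, the least Lipschitz constant giving zero empirical CycleGAN loss satisfies, with high probability,

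$$c(\log n)^{1/d}\le L_n\le(\log n)^{250}.$$

A fixed Lipschitz bound cannot beat the order $n^{-1/d}$. A polylogarithmic bound removes the empirical error entirely, even under pointwise cycle consistency.

**The exponent:** We have not determined the correct power of $\log n$, and we made no attempt to optimize $250$.

**Invertible networks:** Our translators are exact inverses on the samples. We do not prove that they can be chosen to be exact inverses on the whole domain.

**Training:** The result is an existence theorem. It does not show that gradient methods find these translators.

## Appendix

***Proof of Lemma (1).*** Let $Z$ be either $n$ uniform points or a Poisson process of intensity one on $\Omega$. The Poisson case is needed for Lemma (3).

The function $V$ is nondecreasing in $\delta$, and $V(y,\lambda\delta)\le\lambda^dV(y,\delta)$ for $\lambda\ge1$. Let $w,w'$ be disjoint tuples, with the first point of $w'$ within distance $D$ of $w$. Writing $ww'$ for their concatenation, we get

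$$Q_{\lambda\ell}(w)\le\lambda^dQ_\ell(w),\qquad Q_\ell(ww')\le Q_\ell(w)\,Q_D(w'). \tag{4}$$

*Step 1: witnesses are rare.* Call an entry $y_i$ a *follower* if $i\ge2$ and $\delta_i\le2r$, and a *leader* otherwise. Suppose a tuple has $p$ leaders and $f$ followers. The $r$-balls around the leaders are disjoint, and at least $p-f$ of them contain no other entry.

Put $\theta=r^{d/2}=\Lambda^{-12d}$, so that $(2r)^d\le\theta\le1$. Given the positions of the entries, the probability that all are crowded is at most

$$\big((2r)^d\big)^{(p-f)\vee0}\le\theta^{p-f}.$$

We may thus assign a factor $\theta$ to each leader and $\theta^{-1}$ to each follower.

For a ball $B$ of radius $\rho\ge r$, bound $1/\min(\rho\vee1,t_m)$ by $1/(\rho\vee1)+1/t_m$ and integrate coordinatewise. This gives

$$\int_{B\cap\Omega}\frac{dy}{V(y,\rho)}\le CH^d.$$

Now fix at most $2H$ predecessors. Sum over the nearest predecessor and over $O(H)$ dyadic ranges of $\delta_i$ to obtain

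$$\int_{\delta_i>2r}\frac{dy_i}{V(y_i,\delta_i)}\le CH^{d+2},\qquad\int_{\delta_*\le\delta_i\le2r}\frac{dy_i}{V(y_i,\delta_i)}\le CH^2r^d.$$

Both processes have factorial moment densities at most one. Consider $\delta_*$-separated crowded tuples of length $s\le2H$ that start in a given ball of radius $\lambda\ell_j$, with $\lambda\ge1$. Integrating from the last entry to the first bounds the expected sum of $1/Q_{\ell_j}$ over these tuples by

$$\lambda^d(CH^{d+2}\theta)^s\le\lambda^d\Lambda^{-11ds}.$$

The expected number of $j$-witnesses among them is therefore at most

$$\lambda^d\Lambda^{-4ds}. \tag{5}$$

Let $\mathcal E$ be the event that $Z$ is $\delta_*$-separated and has no $j$-witness with $1\le j\le j_*+2$ and length in $[H,2H]$. The expected number of pairs closer than $\delta_*$ is $O(1/n)$. Applying (5) with $\lambda^d=n$ gives $\mathbb P(\mathcal E^c)\le C/n$.

*Step 2: survivors have witnesses.* We claim that on $\mathcal E$, for each stage $j\le j_*+2$, every $y\in Z_j$ has a $j$-witness of length less than $H$ inside $B(y,3\ell_{j-1})$.

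At the first stage, $(y)$ is a witness, since $V(y,\ell_j)\le\Lambda^{2d}$. For the induction, let $y\in Z_{j+2}$ and $I=Z_j\cap B(y,2\ell_{j+1})$.

If $\operatorname{diam}I\le\ell_j$, then $I$ satisfies the isolation condition for an island. It was not removed, so it contains the required $(j+2)$-witness.

Otherwise two points of $I$ are more than $\ell_j$ apart. Their $j$-witnesses $w,w'$, of lengths $s,s'$, are disjoint and lie in $B(y,3\ell_{j+1})$. By (4),

$$Q_{\ell_{j+2}}(ww')\le\Lambda^{4d}Q_{\ell_j}(w)Q_{\ell_j}(w')\le\Lambda^{d(7(s+s')-4)}.$$

So $ww'$ is a $(j+2)$-witness of length less than $2H$. On $\mathcal E$ its length is less than $H$, and the claim follows.

Combining the claim with (5) for $\lambda=2\Lambda$ gives, for every $x\in\Omega$ and every stage $j\le j_*+2$,

$$\mathbb P\big(Z_j\cap B(x,\ell_{j+1})\ne\emptyset\big)\le\Lambda^{-2d}. \tag{6}$$

For $j\in\{j_*+1,j_*+2\}$ this ball contains $\Omega$, which proves assertion 2. Applying (6) at the $2^d$ corners and all stages proves the statement about corners. Assertion 1 is part of $\mathcal E$.

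*Step 3: islands are small.* Work on $\mathcal E$. Let $I$ be a $j$-island with $j\le j_*$, and let $w$ be the witness given by Step 2 for one of its points. Suppose some $y\in I$ is not in $w$, and put $\delta=\operatorname{dist}(y,w)\le2\ell_j$. We enlarge $w$ as follows.

If $\delta\le\ell_2$, append $y$. This multiplies $Q_{\ell_j}$ by at most $\Lambda^{2d}$.

Otherwise let $i\le j$ be the largest stage with $\ell_i<\delta$, so that $\delta\le\ell_{i+2}$. Since $y\in Z_i$, it has an $i$-witness $w'$ of length $s'<H$ within distance $3\ell_{i-1}<\delta$. This tuple is disjoint from $w$ and starts within $2\delta\le\ell_{i+3}$ of it. By (4), appending $w'$ multiplies $Q_{\ell_j}$ by at most $\Lambda^{3d}\Lambda^{d(7s'-4)}\le\Lambda^{7ds'}$.

In both cases we obtain a longer $j$-witness of length less than $2H$, hence less than $H$. Repeating the step must end with $I$ contained in $w$. Thus $|I|<H$.

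It follows that no tuple in $I$ is a $(j+2)$-witness. By (4), every $s$-tuple in $I$ has $Q_{\ell_j}\ge\Lambda^{d(7s-6)}\ge\Lambda^{ds}$. $\square$

***Proof of Lemma (2).*** Choose $m'\ne m$. Let $\chi$ be smooth, equal to one on $B(z,2a)$ and supported in the interior of $B(z,3a)$, with first and second derivatives $O(a^{-1})$ and $O(a^{-2})$. If $B(z,3a)$ meets a face orthogonal to $e_{m'}$, let $b\in\{0,N\}$ be its coordinate; there is at most one such face. Otherwise put $b=z_{m'}$. Define

$$\psi(x)=\chi(x)(x_{m'}-b),\qquad v=(\partial_{m'}\psi)\,e_m-(\partial_m\psi)\,e_{m'}.$$

The field $v$ is divergence-free, tangent to every face, and equal to $e_m$ on $B(z,2a)$. Also $|v|\le C$ and $\|Dv\|\le C/a$. Its time-$u$ flow has all the stated properties. $\square$

***Proof of Lemma (3).*** First let $Z$ be Poisson of intensity one, and fix a $j$-admissible set $A$. We show that $A$ has a clean copy with probability at least $1/8$.

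*Step 1: a random embedding.* Put $\eta=H^{-4}$. Consider all triples $(y,a,m)$ with $y\in A$, $a$ a power of two in $[1,\ell_j]$, and $t_m(y)\ge5a$. To each assign the deformation $\tau_{y,a,m,u}$, with $u$ independent and uniform on $[-\eta a,\eta a]$. Let $\Psi$ be their composition, applied in order of increasing $a$.

There are at most $dH^2$ factors. Hence every partial composition and its inverse have derivative $\mathrm{Id}+O(H^{-2})$, and $\Psi$ is mild. The factors of scale at most $a$ move any point by a total of at most $CH\eta a\le a$. Consequently, the factor indexed by $(y,a,m)$ translates the current position of $y$ by exactly $ue_m$. It has no effect on points initially at distance at least $5a$ from $y$.

Choose signs $\varsigma_m$ pointing from a fixed point of $A$ toward the farther face in each coordinate. For $y\in A$ and powers of two $a\in[\delta_*/6,r]$, let $U_{y,a}$ be independent and uniform on $\prod_m\varsigma_m[0,1]$. For $x\in A$, put

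$$\xi(x)=\sum_{y,a}\frac ar\Big(\big(1-|x-y|/a\big)\vee0\Big)U_{y,a},\qquad\Gamma(x)=\Psi(x)+\xi(x).$$

Then $|\xi|\le2H$ and $\mathrm{Lip}(\xi)\le CH^2/r$. The signs ensure $\Gamma(A)\subset\Omega$. So $\Gamma$ always satisfies (C2), and all of (C1) except possibly the bound on its inverse.

Consider two points $y,y'\in A$ at distance $\delta$. If $\delta\ge16H$, their images are at least $\delta/2-4H\ge\delta/4$ apart. Otherwise let $a$ be the largest power of two not exceeding $\min(\delta,r)$. The variable $U_{y,a}$ does not affect $\Gamma(y')$. Conditioning on all other variables gives

$$\mathbb P\big(|\Gamma(y)-\Gamma(y')|\le H^{-3}\delta\big)\le(2H^{-3}\delta r/a)^d\le CH^{-2d}.$$

There are fewer than $H^2$ pairs and $d\ge2$. Thus (C1) holds with probability $1-o(1)$.

*Step 2: marginal densities.* Fix a tuple $w=(y_1,\dots,y_s)$ of distinct points of $A$, and put $\delta_1=\ell_j$. For each $i$ we select variables that do not affect $\Gamma(y_1),\dots,\Gamma(y_{i-1})$. We show that, given all other variables, $\Gamma(y_i)$ has density at most $C\eta^{-d}/V(y_i,\delta_i)$.

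If $\delta_i\le10$, select $U_{y_i,a}$, where $a$ is the largest power of two not exceeding $\min(\delta_i,r)$. The density is at most $(r/a)^d\le C/V(y_i,\delta_i)$.

If $\delta_i>10$, select one scalar variable for each $m$:

- When $t_m(y_i)>10$, use the factor $(y_i,a,m)$, where $a$ is the largest power of two not exceeding $\min(\delta_i,t_m(y_i))/5$.
- Otherwise use coordinate $m$ of $(a/r)U_{y_i,a}$, where $a$ is the largest power of two not exceeding $r$.

The $m$-th variable is uniform on an interval of length at least $c\eta\min(\delta_i,t_m(y_i))$. The derivative of $\Gamma(y_i)$ with respect to these $d$ variables is $\mathrm{Id}+O(H^{-2})$. That map is therefore injective on their box of values, with Jacobian at least $1/2$. This gives the claimed bound.

Conditioning successively for $i=s,s-1,\dots,1$ shows that $(\Gamma(y_i))_{i\le s}$ has a density $f_w$ with

$$f_w\le(C\eta^{-d})^s/Q_{\ell_j}(w)\le H^{-8s}. \tag{7}$$

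*Step 3: an inserted copy is clean.* Take $\Gamma$ independent of $Z$, and put $P=\Gamma(A)$. By (6), outside an event of probability at most $H^2\Lambda^{-2d}+H(2r)^d$, we have

$$\operatorname{dist}(Z,P)>r,\qquad\operatorname{dist}(Z_i,P)>\ell_{i+1}\quad\text{for all stages }i<j.$$

These conditions imply $(Z\cup P)_i\setminus P=Z_i$ for all stages $i<j$. At the first stage, this holds because no point of $Z$ becomes crowded. If it holds at stage $i$, then the $i$-islands of $Z\cup P$ that meet $Z$ are exactly the $i$-islands of $Z$, so it holds at stage $i+2$.

Hence, with probability at least $1/2$, $\Gamma$ is a clean copy of $A$ in $Z\cup P$.

*Step 4: second moment.* We use the multivariate Mecke formula [16, Theorem 4.4]. For nonnegative measurable $g$, with the sum taken over tuples of distinct points of $Z$, it states that

$$\mathbb E\sum g(z_1,\dots,z_s;Z)=\int\mathbb E\,g\big(z_1,\dots,z_s;Z\cup\{z_1,\dots,z_s\}\big)\,dz.$$

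Let $f$ be the density of $(\Gamma(y))_{y\in A}$, chosen to vanish off the compact set of its possible values. Let $M=\sum_\gamma f(\gamma)$, summed over injections $\gamma:A\to Z$. Let $M'$ be the part of this sum satisfying (C1) and (C3). Every nonzero term satisfies (C2). Step 3 and the Mecke formula give $\mathbb EM'\ge1/2$.

Expand $M^2$ according to the coincidences between two injections. There are at most $H^{2s}$ patterns with $s$ common points. By the Mecke formula, each contributes $\int f_wf_{w'}$ for two $s$-tuples $w,w'$ in $A$. By (7),

$$\mathbb EM^2\le1+\sum_{s\ge1}H^{2s}H^{-8s}\le2.$$

Cauchy–Schwarz gives $\mathbb P(M'>0)\ge(\mathbb EM')^2/\mathbb EM^2\ge1/8$.

*Step 5: all sets at once.* By induction on stages, whether $y\in Z_i$ depends only on $Z\cap B(y,3\ell_{i-1})$. Indeed, deciding whether $y$ belongs to an $i$-island requires knowing $Z_i$ only within distance $\ell_i+\ell_{i+1}$ of $y$.

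Thus $M'$ depends only on $Z$ in the $4\ell_j$-neighbourhood of $A$. These neighbourhoods are disjoint for the $H^3$ translates in the lemma. All translates therefore fail with probability at most $(7/8)^{H^3}$.

Since $|\mathbb G|\le Cn^3$, there are $\exp(O(H^2))$ choices of $(j,A,m)$. The total failure probability is at most $e^{-cH^3}$. Conditioning on $|Z|=n$ multiplies it by $O(\sqrt n)$, which proves the lemma for the samples. $\square$

***Proof of Corollary (1).*** Take $\pi$ from Theorem (2), and put $L=(\log n)^{250}$. Define $G$ coordinatewise by McShane's formula,

$$G_m(y)=\min_i\big(\pi(Y_i)_m+L|y-Y_i|\big),$$

and define $F$ from $\pi^{-1}$ in the same way. These are $L$-Lipschitz extensions, so $\hat{\mathcal L}(F,G)=0$. A binary tree of minima computes each as a ReLU network of the stated size.

Both cyclic integrands are $CL^2$-Lipschitz and vanish on the samples. Also $W_1(\mu,G_\#\nu)\le W_1(\mu,\hat\mu)+LW_1(\hat\nu,\nu)$, and similarly for $F$. Hence $\mathcal L(F,G)\le CL^2\big(W_1(\mu,\hat\mu)+W_1(\nu,\hat\nu)\big)$. Now apply (1). $\square$

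***Proof of Theorem (1).*** We may assume $\varepsilon n\ge1$, since otherwise the probability bound is vacuous. The distance $W_1(\hat\mu,G_\#\hat\nu)$ is attained by a bijection $\pi$. Suppose it is less than $c\beta^2n^{-1/d}$. Apply Markov's inequality and pass to the uniform samples of Assumption (1), enlarging $L$ by a constant factor. After discarding at most $\beta n$ source points, we have

$$|\pi(y)-\pi(y')|\le L|y-y'|+\beta n^{-1/d}. \tag{8}$$

It suffices to exclude this for some $\beta\ge\exp(-CL^d)$.

*Step 1: a recursion.* Bisect $[0,1]^d$ repeatedly, cycling through the coordinates. A box of generation $g$ has volume $2^{-g}$ and diameter at most $2\cdot2^{-g/d}$. Choose an integer $g_0$ and a power of two $K_0$ with

$$a:=2^{g_0}/n\in\big[(6L)^d,\,2(6L)^d\big),\qquad K_0\in[2^{12}a,\,2^{13}a).$$

Put $R=5K_0$, and call the boxes of generation $g_0+R$ *leaves*. Take

$$\beta=\min\{(a2^R)^{-1/d},\;2^{-8K_0-3}\}.$$

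Couple $Y$ with a Poisson process of intensity $n/2$, independent of $X$, so that $Y$ contains it except with probability $e^{-cn}$. A leaf is occupied by this process with probability between $2^{-R}/(4a)$ and $2^{-R}/(2a)$. Choose one of its points in each occupied leaf.

Set $D(v)=R$ on occupied leaves and $D(v)=0$ on the others. For a box $v$ with children $v',v''$, set

$$D(v)=\big((D(v')-1)\vee0\big)+\big((D(v'')-1)\vee0\big).$$

For a set $S$ of occupied leaves below $v$, define its *score* as $R|S|$ minus the number of edges in the subtree joining $S$ to $v$. By induction, $D(v)$ is the largest score, the empty set scoring zero.

Order a nonempty set $S$. Let $g_i$ be the deepest generation of a box containing its $i$-th leaf and an earlier one. Its score at the root is

$$\kappa=-g_0+\sum_{i\ge2}(g_i-g_0).$$

Under (8), the partner of the $i$-th chosen point lies in a ball of volume at most $a2^{-g_i}$ around an earlier partner. Given the source, the probability that these points have an injection into $X$ satisfying (8) is therefore at most

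$$n\prod_{i\ge2}2^{g_0-g_i}=2^{-\kappa}/a\le2^{-\kappa}. \tag{9}$$

*Step 2: the recursion grows.* Let $D_t$ denote the value at height $t$ above the leaves. We show that $\mathbb P(D_t\ge100)\ge1/2$ for some $t\le8K_0$. Write $\mathcal H(t,K,u)$ for the statement

$$\mathbb P(D_t\ge j)\ge u2^{-j}\quad\text{for all integers }j\in[K,4K].$$

A binary tree of height $T$ has $2^{T+h-2}$ pairs of leaves meeting at height $h$. Each such pair is joined to the root by $T+h$ edges. Take $T=R$ and consider the events that exactly two leaves are occupied. For $1\le h\le R$,

$$\mathbb P(D_R\ge R-h)\ge\tfrac12\,2^{R+h-2}\big(2^{-R}/(4a)\big)^2.$$

So $\mathcal H(R,K_0,u_0)$ holds with $u_0=2^{-7}a^{-2}$, and $K_0^2u_0\ge2^{17}$.

Suppose $\mathcal H(t,K,u)$ holds, where $K\ge2^9$ is a power of two and $u<2^{10}$. Then $D_t$ stochastically dominates a variable on $\{0\}\cup[K,4K]$ whose tail equals $u2^{-j}$ on $[K,4K]$. Run the monotone recursion for $T=7K/8$ steps from independent copies of this variable. All inputs other than a specified pair vanish with probability at least $1-u2^{-K/8}\ge1/2$.

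Fix $j\in[K/2,2K]$. For each of the $K/8$ integers $h\in(3K/4,7K/8]$, there are at least $K/8$ pairs $j_1,j_2\in[K,4K]$ with $j_1+j_2=j+h+T$. Summing over the disjoint events with exactly two nonzero inputs gives

$$\mathbb P(D_{t+T}\ge j)\ge\tfrac12(K/8)^2u^22^{-j-4}=2^{-11}K^2u^22^{-j}.$$

If $K^2u\ge2^{17}$, this yields $\mathcal H(t+T,K/2,64u)$.

Iterate until $u\ge2^{10}$. The quantity $K^2u$ increases, and $K^6u\ge2^{65}$ stays constant. So $K\ge2^9$ whenever another step is needed. At the end, $\mathbb P(D_t\ge K)\ge2^{10-K}$.

Now go up $K-1$ more levels. Each descendant with value at least $K$ contributes at least one. The resulting value dominates a binomial variable with mean at least $512$. By Chebyshev's inequality, it is at least $100$ with probability at least $1/2$. The total height is at most $R+3K_0=8K_0$.

*Step 3: conclusion.* There are $M\ge n2^{-8K_0}\ge8\beta n$ boxes at this height, and their values are independent. The height is available because $\varepsilon n\ge1$ and $C$ is large. Except with probability $e^{-M/8}$, at least $M/4$ of these boxes contain a set of score at least $100$. Fix one such set in each.

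Discarding $\beta n$ points leaves at least $M/8$ of these sets intact. Their union has root score at least $100M/8-2M\ge10M$. By (9) and a union bound over at most $2^M$ collections, (8) is possible with conditional probability at most $2^{-9M}$.

The total failure probability is at most $e^{-cn}+e^{-M/8}+2^{-9M}\le3e^{-\varepsilon n}$. For the last assertion, choose $L=c(\log n)^{1/d}$ with $c$ so small that $\varepsilon\ge n^{-1/2}$. $\square$

***Proof of Proposition (1).*** Work with uniform samples. In dimension $p$, with high probability the least distance lies between $n^{-2/p}/\sqrt{\log n}$ and $n^{-2/p}\sqrt{\log n}$. The lower bound is a first moment estimate, and the upper bound is the birthday argument on a grid. For $k\ne d$, consider the image of the closest pair of the lower-dimensional sample.

For $k=d=1$, suppose $\pi^{\pm1}$ are $L$-Lipschitz with $L=n^{1/3}/\log n$. Put $g=2(\log n)/n$. With high probability all source gaps are at most $g$, and every interval of length $4L^2g$ contains $O(L^2\log n)$ source points.

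Let $y$ be the left point of the closest source pair. The points to the left of $y-2L^2g$ have images forming a chain with steps at most $Lg$, all at least $2Lg$ from $\pi(y)$. These images therefore lie on one side of $\pi(y)$. The same holds for the points to the right of $y+2L^2g$.

Thus the rank of $\pi(y)$ belongs to a set of $O(L^2\log n)$ integers determined by the source. A target gap adjacent to $\pi(y)$ is at most $L\sqrt{\log n}/n^2$. A gap of specified rank is at most $s$ with probability at most $ns$. The probability that such a $\pi$ exists is therefore at most $o(1)+CL^3(\log n)^{3/2}/n=o(1)$. $\square$
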